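# Unequal Norms and the Reversal of Benign Overfitting in Binary Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noisy mixture models, the maximum margin classifier can overfit benignly even when the noise vectors have unequal norms, provided their random scale $g$ has more than two finite inverse moments. We ask what happens without this proviso. We show that the orientation of the classifier is decided by an exact weighted vote between clean and mislabeled samples. For well-conditioned Gaussian scale mixtures we obtain a necessary and sufficient condition for benign overfitting, with no prior assumption on the law of $g$, the dimension or the signal strength. If $\mathbb P(g\le t)\sim ct^k$ with $k<2$, then for large dimension and signal the test error tends to the *worst* possible value with a probability given by a generalized arcsine law. We also find the scaling limit of gradient descent in the weak signal regime. It first overfits benignly. Its test error can then alternate between the best and worst values any number of times while the training error stays zero.

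**Keywords:** benign overfitting, arcsine law, label noise, logistic regression, scale mixtures.

## 1. Introduction

An over-parametrized classifier can fit mislabeled data exactly and still predict almost optimally. A standard model for this phenomenon is the mixture $x=y\mu+z$ in $\mathbb R^p$, with each of $n$ labels flipped with probability $\eta<1/2$. Gradient descent on the logistic loss converges in direction to the maximum margin classifier $\hat w$, and overfitting is called benign when the test error of $\hat w$ tends to $\eta$.

**Benign overfitting and the norms of the noise vectors: existing results.** Chatterji and Long (2021), Cao, Gu and Belkin (2021) and Wang and Thrampoulidis (2022) studied models in which all $\|z_i\|$ are nearly equal. Tsigler et al. (2025) treated ridge regression and minimum norm interpolation on an event that forces comparable norms outside a low-dimensional subspace.

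Our starting point is Hashimoto, Volgushev and Zwiernik (2025), henceforth HVZ. They multiplied the noise by a random scale $g$ and concluded that equal norms are unnecessary. With Gaussian directions and $\mathbb Eg^\ell<\infty$, $\ell\ge2$, they proved benign overfitting for $p\gg n^{2+2/\ell}$ and $\|\mu\|^4\gg p/n$. They also assumed that $\mathbb Eg^{-k}<\infty$ for some $k>2$. This looks harmless, since it only limits the number of samples with unusually *little* noise. It nevertheless excludes the multivariate Laplace distribution and uniformly distributed scales. We therefore ask:

*Which distributions of norms are compatible with benign overfitting, and what does the classifier learn for the others?*

Inverse squared norms have appeared as weights before. Shamir (2022) showed that, with nearly orthogonal nuisance features, $\hat w$ asymptotically minimizes a population squared hinge loss with these weights. That description presupposes a law of large numbers, whose failure is our subject. Nakayama (2026) found the same weights for outliers at fixed $n$, in a model where at most one class is misclassified. Adomaityte, Sicuro and Vivo (2023) studied scale mixtures at $p\asymp n$ by the replica method.

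**Table 1.** Noise $z=g\xi$ with $\xi\sim\mathcal N(0,I_p)$ and $\mathbb P(g\le t)\sim ct^k$. The last row assumes $p\gg n$ and $\|\mu\|\to\infty$.

| | $k>2$ | $k=2$ | $k<2$ |
|---|---|---|---|
| Example | $g^2\sim\mathrm{Gamma}(2)$ | multivariate Laplace | $g$ uniform on $(0,1)$ |
| Covered by HVZ | for $p\gg n^{2+2/\ell}$ | no | no |
| Benign if and only if | $n\ll p\ll n\lVert\mu\rVert^4$ | $n\log n\ll p\ll \lVert\mu\rVert^4n\log n$ | never |
| $\mathbb P(\langle\hat w,\mu\rangle<0)$ | $\asymp n^{1-k/2}$ | $\asymp 1/\log n$ | explicit positive limit |

**Overview of our main contributions.** Call $\hat w$ *reversed* if $\langle\hat w,\mu\rangle<0$. We give an exact, distribution-free criterion for reversal. We then characterize benign overfitting for every law of $g$ and compute the probability of reversal for power laws (Table 1). Label noise is known to be harmful under mild over-parametrization (Wen, Teng and Zhang, 2022). Reversal is a different failure: it persists for arbitrarily large dimension and signal, and both classes are misclassified.

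We also show that interpolation itself is not the cause. In the weak signal regime, gradient descent passes through interpolating classifiers with test error $\eta+o(1)$ before it reverses. This differs from the comparison between early stopping and interpolation in Buna, Liu and Rebeschini (2026). A late loss of test accuracy has been exhibited in neural networks under the names misgrokking (Lyu et al., 2023) and anti-grokking (Prakash and Martin, 2025). Here it occurs in unregularized logistic regression, with an explicit limit law.

Section 2 describes the setting. Section 3 states the results and outlines the proofs. Section 4 explains the geometry, and Section 5 lists open questions. Complete proofs are in the supplement.

## 2. Setting and Notations

**(M)** We observe $n$ i.i.d. copies of $(x,y_{\rm N})$, where $x=y\mu+z$ and $y_{\rm N}=sy$. Here $\mu\ne0$ is deterministic and $y,s,z$ are independent. The label $y$ is uniform on $\{\pm1\}$, and $s\in\{\pm1\}$ has $\mathbb P(s=-1)=\eta$, with $\eta\in(0,1/2)$ fixed.

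**(SM)** The *scale mixture model* is (M) with $z=gW\xi$. The variable $g\in(0,\infty)$ has an arbitrary fixed law. The vector $\xi$ is independent of $g$ and has independent, centered, unit variance entries with uniformly bounded sub-Gaussian norms. We normalize $\Sigma=WW^\top$ by $\|\Sigma\|=1$ and write $d=\operatorname{tr}\Sigma$.

The parameters $p,W,\mu$ may depend on $n$. Some statements use one of the following conditions.

**(G)** $\xi\sim\mathcal N(0,I_p)$, and $\lambda_{\min}(\Sigma)$ is bounded away from zero.

**(P$_k$)** $\mathbb P(g\le t)\sim c_gt^k$ as $t\downarrow0$, for some $c_g,k>0$.

Put $\bar z_i=y_{{\rm N},i}z_i$ and $\bar x_i=y_{{\rm N},i}x_i=s_i\mu+\bar z_i$. The $\bar z_i$ are symmetric and independent of the $s_i$. The maximum margin classifier is
$$\hat w=\arg\min\{\|w\|^2:\ \langle w,\bar x_i\rangle\ge1\text{ for all }i\}.$$
With $\ell(u)=\log(1+e^{-u})$, gradient descent is
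$$w_0=0,\qquad w_{j+1}=w_j-\frac hn\sum_i\ell'(\langle w_j,\bar x_i\rangle)\,\bar x_i .$$

**Theorem 2.1** (Soudry et al., 2018, Theorem 3). *Let $X$ have rows $x_i$. If the data are linearly separable and $0<h<8n/\|X\|^2$, then $w_j/\|w_j\|\to\hat w/\|\hat w\|$.*

Let $\operatorname{Err}(w)$ be the probability that $\operatorname{sgn}\langle w,x\rangle\neq y_{\rm N}$ for a fresh sample, with ties broken at random. It always lies in $[\eta,1-\eta]$. *Benign overfitting* means that $\hat w$ exists with probability tending to one and $\operatorname{Err}(\hat w)\to\eta$ in probability.

**Notations.** We write $\Delta(w)=\langle w,\mu\rangle/\|w\|$ and decompose $\bar z_i=\zeta_i\mu+\bar z_i^\perp$ with $\bar z_i^\perp\perp\mu$. The relation $a_n\ll b_n$ means $a_n/b_n\to0$, and $\Rightarrow$ denotes convergence in distribution. Constants $c,C$ do not depend on $n$.

## 3. Main Results

### 3.1. The classifier as a weighted vote

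Our first result needs neither moments nor near orthogonality.

**Theorem 3.1.** *In model (M), suppose that $\mu,z_1,\dots,z_n$ are almost surely linearly independent. Let $\pi$ be the probability vector minimizing $\|\sum_i\pi_i\bar z_i^\perp\|$. Then*
$$\operatorname{sgn}\langle\hat w,\mu\rangle=\operatorname{sgn}\sum_i\pi_i(s_i+\zeta_i).$$
*If $z\perp\mu$ almost surely, this sign does not depend on $\|\mu\|$, and*
$$\mathbb P\big(\langle\hat w,\mu\rangle<0\mid\bar z_1,\dots,\bar z_n\big)\le\min\Big\{\eta,\ \exp\Big(-\frac{(1-2\eta)^2}{2\|\pi\|^2}\Big)\Big\}.$$

Under near orthogonality we can also find the size of $\Delta(\hat w)$. Given scales $r_i>0$, let $E(\varepsilon)$ be the event that the Gram matrix of $\mu/\|\mu\|,\bar z_1/r_1,\dots,\bar z_n/r_n$ is within $\varepsilon$ of $I_{n+1}$ in operator norm. Define
$$\Lambda=\sum_ir_i^{-2},\qquad\theta=\frac1\Lambda\sum_i\frac{s_i}{r_i^2},\qquad\tau^2=\frac1\Lambda\sum_i\frac{\zeta_i^2}{r_i^2},$$
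$$D=\Big\{(1-\theta^2)\Lambda+\frac{2-\theta^2}{\|\mu\|^2}+\frac1{\Lambda\|\mu\|^4}\Big\}^{-1/2}.\tag{1}$$

**Theorem 3.2.** *On $E(\varepsilon)$ with $\varepsilon\le1/4$, the data are linearly separable and*
$$\big|\Delta(\hat w)/D-\theta\big|\le6\varepsilon+4\tau .$$

For $\theta\approx1-2\eta$, the three terms in (1) are those in the test error bound of HVZ. Their argument requires $\varepsilon\max_i\|z_i\|\sqrt\Lambda$ to be small and $\theta$ to concentrate. Theorem 3.2 requires neither, and it allows $\theta<0$.

### 3.2. Benign overfitting for an arbitrary scale distribution

Let $H(t)=\mathbb E\min\{g^{-2},t\}$. For $n\ge2$, let $b_n$ be the unique positive solution of
$$nH(b_n)=b_n .$$
This quantity takes over the role of the sample size.

**Theorem 3.3.** *In model (SM), benign overfitting occurs if*

*(a) $H$ is slowly varying, that is, $H(2t)/H(t)\to1$ as $t\to\infty$, and*

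*(b) $b_n\ll d\ll b_n\|\mu\|^4$.*

*Under (G), both conditions are also necessary. Without (G), if $d\gg n$, $\|\mu\|\to\infty$ and (a) fails, then $\limsup_n\mathbb P(\operatorname{Err}(\hat w)\ge1/2)>0$.*

If $\mathbb Eg^{-2}<\infty$, then (a) holds and $b_n\sim n\,\mathbb Eg^{-2}$. The upper tail of $g$ is therefore irrelevant: multivariate Cauchy noise has the same thresholds as Gaussian noise.

Condition (a) is an effect of label noise. For $\eta=0$ we have $\theta=1$, and Lemma S2.1 gives benign overfitting for every law of $g$ when $n\ll d\ll n\|\mu\|^4$.

### 3.3. The probability of reversal

For $0<k<2$, define
$$q(k,\eta)=\frac12-\frac2{\pi k}\arctan\Big((1-2\eta)\tan\frac{\pi k}4\Big).$$

**Theorem 3.4.** *In model (SM), assume (P$_k$), $d\gg n$ and $\|\mu\|\to\infty$. Then*
$$\mathbb P(\langle\hat w,\mu\rangle<0)\sim\begin{cases}q(k,\eta),&k<2,\\[1mm]\dfrac{\eta}{(1-2\eta)\log n},&k=2,\\[3mm]\dfrac{c_g\,\eta\; n^{1-k/2}}{\{(1-2\eta)\mathbb Eg^{-2}\}^{k/2}},&k>2.\end{cases}$$

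Since $q(k,\eta)\to\eta$ as $k\downarrow0$, the bound $\eta$ in Theorem 3.1 is sharp. The last case shows that the polynomial failure probability in the noisy results of HVZ is unavoidable, even for Gaussian $\xi$.

**Corollary 3.5.** *In model (SM), assume (P$_k$) with $k<2$, so that $b_n\asymp n^{2/k}$.*

*(i) If $b_n\ll d\ll b_n\|\mu\|^4$, then $\operatorname{Err}(\hat w)$ converges in distribution to a variable equal to $1-\eta$ with probability $q(k,\eta)$ and to $\eta$ otherwise.*

*(ii) Assume (G) and $d\gg n$. If $d\ll b_n$ or $d\gg b_n\|\mu\|^4$, then $\operatorname{Err}(\hat w)\to1/2$ in probability.*

For example, take $z=g\xi$ with $\xi$ standard Gaussian and $g$ uniform on $(0,1)$. This noise is rotation invariant and sub-Gaussian, and $q=\frac2\pi\arctan\frac\eta{1-\eta}$. For $\eta=1/4$, about one training set in five yields, in regime (i), a classifier that misclassifies almost every clean test point.

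### 3.4. Benign overfitting as a transient of gradient descent

Let $\alpha=k/2<1$. Let $(P_i)$ be a Poisson process on $(0,\infty)$ with mean measure $\nu(y,\infty)=(1-\alpha)y^{-\alpha}$, marked by independent copies $\sigma_i$ of $s$. Let $\psi$ be the inverse of $u\mapsto u+e^u-1$, and set
$$V(t)=\sum_i\sigma_iP_i\,\psi(t/P_i),\qquad t>0 .$$

**Theorem 3.6.** *In model (SM), assume (P$_k$) with $k<2$ and*
$$b_n\|\mu\|^2\ll d\ll b_n\|\mu\|^4 .$$
*Take any step size $0<h\le n/\max_i\|x_i\|^2$ and put $j_n(t)=\lceil tnb_n/(hd)\rceil$.*

*(i) For each $t_0>0$, with probability tending to one, all iterates $w_j$ with $j\ge j_n(t_0)$ have zero training error.*

*(ii) Jointly for any finite set of times $t>0$,*
$$\operatorname{Err}(w_{j_n(t)})\Rightarrow\eta+(1-2\eta)\mathbf 1\{V(t)<0\}.$$

*(iii) $\mathbb P(V(t)<0)\le Ct^{\alpha}$, and $\mathbb P(V(t)<0)\to q(k,\eta)$ as $t\to\infty$.*

*(iv) For any $0<t_1<\dots<t_N$, each of the $2^N$ sign patterns of $(V(t_1),\dots,V(t_N))$ has positive probability.*

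By (i)–(iii), if $t_n\to0$ slowly enough, then with probability tending to one $w_{j_n(t_n)}$ interpolates and has test error $\eta+o(1)$. By Theorem 2.1 and Corollary 3.5, the same trajectory ends at test error $1-\eta-o(1)$ with probability tending to $q(k,\eta)$. By (iv), any prescribed finite pattern of optimal and worst possible errors occurs in between with probability bounded away from zero. The uniform example satisfies the assumptions with $p=n^5$ and $\|\mu\|=n$.

### 3.5. Proof sketch

The following lemma reduces the test error to $\Delta$.

**Lemma 3.7.** *In model (M), $\Delta(w)\le0$ implies $\operatorname{Err}(w)\ge1/2$. In model (SM), $\Delta(w)\to\infty$ implies $\operatorname{Err}(w)\to\eta$, and $\Delta(w)\to-\infty$ implies $\operatorname{Err}(w)\to1-\eta$. Under (G), these two implications are equivalences, and $\Delta(w)\to0$ implies $\operatorname{Err}(w)\to1/2$.*

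*Proof.* The variable $Q=\langle w,\bar z\rangle/\|w\|$ is symmetric and independent of $s$. Hence
$$\operatorname{Err}(w)=\eta+(1-2\eta)\{\mathbb P(Q>\Delta(w))+\tfrac12\mathbb P(Q=\Delta(w))\}.$$
In (SM), $Q$ is $g$ times a variable with second moment at most one, so it is tight uniformly in $w$ and $n$. Under (G), the second factor is a centered Gaussian with variance bounded away from zero. ∎

To prove Theorem 3.2 we fix $m=\langle w,\mu\rangle$ and minimize over the other directions. Up to a factor $1+O(\varepsilon)$, the cost is an empirical, penalized version of Shamir's weighted squared hinge loss. The optimality conditions then locate $m$. They involve only a 1-Lipschitz map, so we never need to identify the support vectors.

In (SM), $\theta=\sum_i s_ig_i^{-2}/\sum_i g_i^{-2}$. Such ratios are classical. Their arcsine-type limits go back to Lamperti (1958) and Breiman (1965), and Kesten and Maller (1994) determined when a random walk is positive with probability tending to one.

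For Theorem 3.6 we compare gradient descent with $n$ decoupled scalar recursions. The discrepancy is at most the departure from orthogonality times the *length* of the decoupled path. After rescaling, this length is bounded because $\int_0^1t^{-(1+\alpha)/2}dt<\infty$.

## 4. Geometry behind the Reversal

Suppose that $\mu,z_1,\dots,z_n$ are exactly orthogonal. HVZ showed that $\hat w/\|\hat w\|^2$ is the point closest to the origin on the line through $\mu+z_+$ and $-\mu+z_-$. Here $z_\pm$ is the shortest vector in the convex hull of $\{\bar z_i:s_i=\pm1\}$, and
$$\|z_\pm\|^{-2}=\sum_{i:\,s_i=\pm1}\|z_i\|^{-2}.$$

The closest point lies on the side of the midpoint that contains the shorter endpoint. Both squared lengths contain the same term $\|\mu\|^2$, so the signal cancels from the comparison. Thus $\hat w$ is reversed exactly when $\|z_-\|<\|z_+\|$.

With equal norms, the larger group has the shorter vector. With very unequal norms, one mislabeled sample can reverse the inequality. Such a sample has little noise with which it could be memorized. It is cheaper to fit it through the signal direction and to memorize the clean samples.

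This also explains the dynamics. A sample with final weight $y$ has weight $y\psi(t/y)$ at time $t$. This is about $t/2$ for $t\ll y$ and is asymptotic to $y\log t$ as $t\to\infty$. Training time therefore caps the weights. Early on, many samples share the vote and the clean majority wins. As the cap rises, a few samples of small norm take over.

## 5. Discussion and future directions

In scale mixtures, large norms do not obstruct benign overfitting, while small norms do exactly when $H$ fails to vary slowly. Two questions remain open. We proved the necessity of condition (b) in Theorem 3.3 only under (G), and a spiked covariance will need a different condition. Also, Theorem 3.6 covers only the weak signal regime. For stronger signals, Corollary 3.5 gives the endpoint of gradient descent, but the scalar recursions are coupled and we have not determined the path.

---

# Supplement

## S1. Proofs of results in model (M)

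Throughout this section, $\hat m=\langle\hat w,\mu\rangle$ and $c_i=s_i+\zeta_i$.

### S1.1. Proof of Theorem 3.1

Write $w=m\mu/\|\mu\|^2+w^\perp$. The constraints become $\langle w^\perp,\bar z_i^\perp\rangle\ge1-mc_i$. They are feasible for every $m$, because the $\bar z_i^\perp$ are linearly independent. By duality, the least value of $\|w^\perp\|^2$ is
$$F(m)=\max_{a\ge0}\Big\{2\sum_ia_i(1-mc_i)-\Big\|\sum_ia_i\bar z_i^\perp\Big\|^2\Big\}.$$
The objective is strongly concave in $a$ and affine in $m$. Hence $F$ is convex and differentiable, with $F'(m)=-2\sum_ia_i(m)c_i$ at the unique maximizer $a(m)$. Maximizing first over the scale of $a$ shows that $a(0)$ is a positive multiple of $\pi$. Since $\hat m$ minimizes the strictly convex function $m^2/\|\mu\|^2+F(m)$, its sign is that of $-F'(0)$. This proves the identity.

If $z\perp\mu$, then $\zeta_i=0$. The vector $\pi$ is independent of $(s_i)$, so Hoeffding's inequality gives the exponential bound. Reversal occurs exactly when the set of flipped indices has $\pi$-mass above $1/2$, and any two such sets intersect. The biased Erdős–Ko–Rado inequality (Ahlswede and Katona, 1977) states that a random set containing each index independently with probability $\eta\le1/2$ belongs to a given intersecting family with probability at most $\eta$. ∎

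### S1.2. Proof of Theorem 3.2

Put $\lambda=\Lambda\|\mu\|^2$.

**Step 1: the norm.** On $E(\varepsilon)$, the shortest $w$ with prescribed inner products $f\in\mathbb R^{n+1}$ against the $n+1$ normalized vectors has squared norm between $\|f\|^2/(1+\varepsilon)$ and $\|f\|^2/(1-\varepsilon)$. Given $\langle w,\mu\rangle=m$, the constraints are $f_0=m/\|\mu\|$ and $f_i\ge(1-s_im)/r_i$. The least value of $\|f\|^2$ is
$$J(m)=\Lambda\Big\{\frac{m^2}\lambda+\frac{1+\theta}2(1-m)_+^2+\frac{1-\theta}2(1+m)_+^2\Big\}.$$
This convex function equals $\Lambda(m^2/\lambda+1-2\theta m+m^2)$ on $[-1,1]$. Its minimum is therefore $J^*=\Lambda\{1-\theta^2\lambda/(1+\lambda)\}$, and
$$\frac{J^*}{1+\varepsilon}\le\frac{J(\hat m)}{1+\varepsilon}\le\|\hat w\|^2\le\frac{J^*}{1-\varepsilon}.\tag{2}$$
For $|m|\ge1$, termwise comparison with $J(\operatorname{sgn}m)$ gives $J(m)\ge\frac14(1+|m|)^2J^*$. Since (2) gives $J(\hat m)\le J^*/(1-\varepsilon)^2$, we obtain
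$$|\hat m|\le\frac{1+\varepsilon}{1-\varepsilon}\le1+\tfrac83\varepsilon\le\tfrac53.\tag{3}$$

**Step 2: the signal component.** Write $\hat w=\sum_ia_i\bar x_i$ with Karush–Kuhn–Tucker multipliers $a_i\ge0$. Define vectors by
$$\beta_i=a_ir_i/\sqrt\Lambda,\qquad v_i=1/(r_i\sqrt\Lambda),\qquad u_i=c_iv_i,\qquad u_i^0=s_iv_i .$$
Then $\|v\|=\|u^0\|=1$, $\langle v,u^0\rangle=\theta$, $\|u-u^0\|=\tau$ and $\hat m=\lambda\langle\beta,u\rangle$.

Let $K$ be the Gram matrix of the $\bar z_i^\perp/r_i$. By the Schur complement formula, $K^{-1}$ is a principal submatrix of the inverse of the Gram matrix in $E(\varepsilon)$. Hence $\|K-I\|\le\varepsilon$.

We have $v_i\langle\hat w,\bar x_i\rangle=(K\beta+\hat mu)_i$. So $K\beta+\hat mu-v$ is nonnegative and vanishes wherever $\beta_i>0$. Consequently,
$$\beta=\big(v-\hat mu-(K-I)\beta\big)_+,\qquad\beta^\top K\beta+\hat m^2/\lambda=\langle\beta,v\rangle .$$
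The second identity gives $\|\beta\|\le4/3$. By (3), the negative part of $v-\hat mu^0$ has norm at most $\frac83\varepsilon$. The first identity then yields
$$\|\beta-(v-\hat mu^0)\|\le\tfrac43\varepsilon+\tfrac53\tau+\tfrac83\varepsilon .$$
Take the inner product with $u^0$ and use $|\langle\beta,u-u^0\rangle|\le\frac43\tau$. This gives
$$\Big|\frac{1+\lambda}\lambda\,\hat m-\theta\Big|\le4\varepsilon+3\tau.\tag{4}$$

Expanding (1) shows that $D=\lambda/\{(1+\lambda)\sqrt{J^*}\}$. By (2), $\Delta(\hat w)/D=\sqrt\kappa\,(1+\lambda)\hat m/\lambda$ for some $\kappa\in[1-\varepsilon,1+\varepsilon]$. The theorem follows from (4) and $|\theta|\le1$. ∎

## S2. Proofs for model (SM)

Take $r_i=g_i\sqrt d$ and put $S=\sum_ig_i^{-2}$ and $Y_i=g_i^{-2}/b_n$. Then $\Lambda=S/d$ and $\theta=\sum_is_iY_i/\sum_iY_i$. Note that $b_n\to\infty$, so $b_n\ge nH(1)$ for large $n$.

### S2.1. Two preliminary lemmas

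Let $\Xi$ have rows $W\xi_i$. We use two consequences of the Hanson–Wright and Bernstein inequalities (HVZ, Section S4.1, with $\delta=e^{-n}$). Neither involves $g$. With probability at least $1-Ce^{-n}$,
$$\|\Xi\Xi^\top-dI_n\|\le C(\sqrt{nd}+n),\qquad\|\Xi\mu\|^2\le Cn\|\mu\|^2.\tag{5}$$

**Lemma S2.1.** *If $d\gg n$, then with probability at least $1-Ce^{-cn}$ the data are separable, $S\ge cn$, $\tau^2\le Cn/(S\|\mu\|^2)$, and*
$$\big|\Delta(\hat w)/D-\theta\big|\le C\sqrt{n/d}+C\sqrt{n/S}\,/\|\mu\| .$$

*Proof.* Since $\bar z_i/r_i=\pm W\xi_i/\sqrt d$, (5) gives $E(C\sqrt{n/d})$. It also bounds $\tau^2=\|\Xi\mu\|^2/(S\|\mu\|^4)$. Hoeffding's inequality for $g_i^{-2}\wedge1$ gives $S\ge cn$. Now apply Theorem 3.2. ∎

The next lemma is classical in substance (see Section 3.5). We include a short proof.

**Lemma S2.2.** *If $H$ is slowly varying, then $S/b_n\to1$ and $\theta\to1-2\eta$ in probability. Otherwise, $\limsup_n\mathbb P(\theta\le-1/2)>0$.*

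*Proof.* From $H(t)=\int_0^t\mathbb P(g^{-2}>u)\,du$ we get
$$t\,\mathbb P(g^{-2}>2t)\le H(2t)-H(t)\le t\,\mathbb P(g^{-2}>t).$$
If $H$ is slowly varying, the left inequality gives $n\mathbb P(Y_1>a)\to0$ for all $a>0$. Moreover, $n\mathbb E(Y_1\wedge1)=1$ and $n\mathbb E(Y_1\wedge1)^2\le a+n\mathbb P(Y_1>a)$. Chebyshev's inequality yields $\sum_iY_i\to1$ and $\sum_is_iY_i\to1-2\eta$.

Otherwise, the right inequality provides $c_0>0$ and a sequence $t\to\infty$ along which $t\,\mathbb P(g^{-2}>t)\ge c_0H(t)$. Take $n=\lfloor1/\mathbb P(g^{-2}>t)\rfloor$ and $N=\lceil6/c_0\rceil$. With probability tending to $e^{-1}\eta^N/N!$, exactly $N$ of the $g_i^{-2}$ exceed $t$ and all $N$ are mislabeled.

Given this event, the other weights have a sum with mean at most $n\mathbb E[g^{-2}\mid g^{-2}\le t]\le nH(t)\le t/c_0$. With conditional probability at least $1/2$, that sum is at most $2t/c_0\le Nt/3$. In that case $\theta\le-1/2$. ∎

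### S2.2. Proof of Theorem 3.3

Assume (a) and (b). Then $d\gg n$ and $\|\mu\|\to\infty$. The two lemmas give $\Lambda=(1+o_P(1))b_n/d$ and
$$\Delta(\hat w)=(1-2\eta+o_P(1))D.\tag{6}$$
All three terms in (1) tend to zero, so Lemma 3.7 gives benign overfitting. The last assertion of the theorem follows from Lemmas 3.7 and S2.1 and the second half of Lemma S2.2.

Now assume (G) and benign overfitting. By Lemma 3.7, $\Delta(\hat w)\to\infty$ in probability. Since $\Delta(\hat w)\le\|\mu\|$, we get $\|\mu\|\to\infty$.

When $\langle\hat w,\mu\rangle>0$, the constraint for a mislabeled sample forces $|\langle\hat w,W\xi_i\rangle|\ge\langle\hat w,\mu\rangle/g_i$. Summing the squares gives
$$\Delta(\hat w)^2\sum_{i:\,s_i=-1}g_i^{-2}\le\|\Xi\|^2 .$$
With probability tending to one, the sum is at least $cn$, and the right side is at most $C(n+d)$ by (5). Hence $d\gg n$.

The last assertion of the theorem now forces (a), and so (6) holds and $D\to\infty$. As $1-\theta^2\to4\eta(1-\eta)>0$, the first and third terms of (1) give (b). ∎

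### S2.3. Proofs of Theorem 3.4 and Corollary 3.5

Put $\alpha=k/2$ and $\rho_n=c_gnb_n^{-\alpha}$. Under (P$_k$),
$$n\mathbb P(Y_1>y)\sim\rho_ny^{-\alpha}\ \text{ for fixed }y,\qquad n\mathbb P(Y_1>y)\le C\rho_ny^{-\alpha}\ \text{ for all }y>0.\tag{7}$$
In the cases $k<2$, $k=2$ and $k>2$, the function $H(t)$ is asymptotic to $c_gt^{1-\alpha}/(1-\alpha)$, $c_g\log t$ and $\mathbb Eg^{-2}$, respectively. Accordingly,
$$\rho_n\to1-\alpha,\qquad\rho_n\sim1/\log n,\qquad\rho_n\sim c_g(\mathbb Eg^{-2})^{-\alpha}n^{1-\alpha}.$$

**The case $k<2$.** For every $a>0$, the marked points $(Y_i,s_i)$ with $Y_i>a$ converge in law to the points $(P_i,\sigma_i)$ with $P_i>a$, by (7). Also, for $\alpha'>\alpha$,
$$\mathbb E\sum_iY_i^{\alpha'}\mathbf 1\{Y_i\le a\}\le Ca^{\alpha'-\alpha},\tag{8}$$
and the same bound holds for the $P_i$. Letting $a\downarrow0$, we obtain
$$\sum_if(Y_i,s_i)\Rightarrow\sum_if(P_i,\sigma_i)\tag{9}$$
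for every continuous vector-valued $f$ that is $O(y^{\alpha'})$ as $y\downarrow0$.

In particular, $(S/b_n,\theta)\Rightarrow(\sum_iP_i,\ U/\sum_iP_i)$, where $U=\sum_i\sigma_iP_i$. The exponential formula for Poisson processes gives
$$\mathbb Ee^{\mathrm itU}=\exp\{-c|t|^\alpha(1-\mathrm i\beta\operatorname{sgn}(t)\tan(\pi\alpha/2))\},\qquad\beta=1-2\eta .$$
Such a stable law has a density and satisfies
$$\mathbb P(U>0)=\tfrac12+\tfrac1{\pi\alpha}\arctan(\beta\tan(\pi\alpha/2))$$
(Zolotarev, 1986, Chapter 2). So $\mathbb P(U<0)=q(k,\eta)$, and Lemma S2.1 proves this case.

In Corollary 3.5(i), $D\to\infty$ in probability, and Lemmas S2.1 and 3.7 give the claim. In (ii), the limit of $\theta$ lies in $(-1,1)$ almost surely, so the first or third term of (1) diverges and $D\to0$. Since $D\le\|\mu\|$, Lemma S2.1 gives $|\Delta(\hat w)|\le2D+C\sqrt{n/S}\to0$ in probability. Lemma 3.7 applies again.

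**The case $k\ge2$.** Here $\rho_n\to0$. Let $v_n=n\mathbb E(Y_1\wedge1)^2$. If $\alpha<2$, then $v_n\le C\rho_n$ by (7). If $\alpha\ge2$, then $v_n\le n\mathbb EY_1^{3/2}\le Cn^{-1/2}$. In both cases $v_n\le\rho_n^{c}$ for large $n$.

Fix a small $\delta>0$. For $a\in(0,\delta)$, put
$$A=\sum_is_i(Y_i\wedge a),\qquad B=\sum_i(Y_i\wedge a).$$
Slow variation of $H$ gives $\mathbb EB\to1$ and $\mathbb EA\to1-2\eta$. By Bennett's inequality, each sum deviates from its mean by more than $\delta/2$ with probability at most $2(ev_n/(a\delta))^{\delta/(4a)}$. Choose $a$ small enough that this is $o(\rho_n)$.

Two of the $Y_i$ exceed $a$ with probability $O(\rho_n^2)$, and $e^{-cn}=o(\rho_n)$. So outside an event of probability $o(\rho_n)$, at most one $Y_i$ exceeds $a$ and
$$|A-(1-2\eta)|\le\delta,\qquad|B-1|\le\delta,\qquad|\Delta(\hat w)/D-\theta|\le\delta .$$
If $i$ indexes the largest weight, then
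$$\theta=\frac{A+s_i(Y_i-a)_+}{B+(Y_i-a)_+}.$$
Reversal follows from $\theta<-\delta$ and implies $\theta<\delta$. Hence it occurs if some mislabeled sample has $Y_i>1-2\eta+C\delta$, and only if some mislabeled sample has $Y_i>1-2\eta-C\delta$. By (7), these two events have probabilities asymptotic to $\eta\rho_n(1-2\eta\pm C\delta)^{-\alpha}$. Let $\delta\downarrow0$. ∎

## S3. Proof of Theorem 3.6

### S3.1. Rescaling and comparison

The assumptions imply $\|\mu\|\to\infty$ and $d\gg b_n\gg n$. Let $M$ have rows $\bar x_i/(g_i\sqrt d)$, and now let $K=MM^\top$. The signal contributes to $M$ a rank one matrix of norm $\|\mu\|\sqrt{S/d}=o_P(1)$. Together with (5), this gives a positive deterministic sequence $\delta_n\to0$ such that $\|K-I\|\le\delta_n\le1/2$ with probability tending to one. We work on this event. There $\|X\|^2\le3\max_i\|x_i\|^2$, so Theorem 2.1 also applies.

Define
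$$\omega_j=\sqrt{d/b_n}\,w_j,\qquad\gamma=\frac{hd}{nb_n},\qquad\Phi(f)=\sum_i\ell(Y_i^{-1/2}f_i),\qquad\mathcal L(\omega)=\Phi(M\omega).$$
Then $\langle w_j,\bar x_i\rangle=Y_i^{-1/2}(M\omega_j)_i$, $\ \omega_{j+1}=\omega_j-\gamma\nabla\mathcal L(\omega_j)$ and $j_n(t)=\lceil t/\gamma\rceil$. The step size condition gives
$$\kappa_i:=\gamma/Y_i\le1/K_{ii}\le2 .$$
Thus $\gamma\le2Y_1=o_P(1)$. Since $0\le\ell''\le1/4$, we also have $0\preceq\gamma\nabla^2\mathcal L\preceq I$. The gradient step is therefore 1-Lipschitz and does not increase $\mathcal L$.

Consider the decoupled recursion $f_0=0$, $f_{j+1}=f_j-\gamma\nabla\Phi(f_j)$. Its margins $u_{j,i}=Y_i^{-1/2}f_{j,i}$ satisfy
$$u_{j+1,i}=u_{j,i}+\kappa_i/(1+e^{u_{j,i}}).$$
Each increment is at most $\kappa_i/2$. Each step therefore increases $u+e^u-1$ by an amount in $[\kappa_i,\kappa_ie^{\kappa_i/2}]$. Since $\psi$ is concave with $\psi(0)=0$,
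$$\psi(j\gamma/Y_i)\le u_{j,i}\le e^{\kappa_i/2}\psi(j\gamma/Y_i).\tag{10}$$
For $x\ge0$ we have $\log(1+x/2)\le\psi(x)\le\log(1+x)$. It follows that
$$\ell(u_{j,i})\le e^{-u_{j,i}}\le\frac{2Y_i}{j\gamma}.\tag{11}$$
Using $\gamma\le2Y_i$, it also follows that for $0<t\le(j+1)\gamma$,
$$\|\nabla\Phi(f_j)\|^2\le\sum_i\frac{4Y_i}{(4Y_i+j\gamma)^2}\le\Gamma(t)^2:=\sum_i\frac{4Y_i}{(Y_i+t)^2}.$$
By (7), $\mathbb E\Gamma(t)^2\le4t^{-2}n\mathbb E(Y_1\wedge t)\le Ct^{-1-\alpha}$. As $\alpha<1$, for every fixed $T$,
$$\sum_{j:\,(j+1)\gamma\le T}\gamma\|\nabla\Phi(f_j)\|\le\int_0^T\Gamma(t)\,dt=O_P(1).\tag{12}$$

Put $\tilde\omega_j=M^\top K^{-1}f_j$, so that $M\tilde\omega_j=f_j$. Then
$$\tilde\omega_{j+1}-\big(\tilde\omega_j-\gamma\nabla\mathcal L(\tilde\omega_j)\big)=\gamma M^\top(I-K^{-1})\nabla\Phi(f_j),$$
and $\|M^\top(I-K^{-1})\|=\|K^{1/2}-K^{-1/2}\|\le2\delta_n$. Since the gradient step is 1-Lipschitz, these errors at most add up. By (12),
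$$\max_{j\gamma\le T}\|\omega_j-\tilde\omega_j\|=O_P(\delta_n),\qquad\max_{j\gamma\le T}(\|f_j\|+\|\omega_j\|)=O_P(1).\tag{13}$$

### S3.2. Proof of (i)

For a convex function with $\gamma\nabla^2\mathcal L\preceq I$, gradient descent satisfies, for every $\omega$,
$$2\gamma\{\mathcal L(\omega_{j+1})-\mathcal L(\omega)\}\le\|\omega_j-\omega\|^2-\|\omega_{j+1}-\omega\|^2 .$$
Summing $l$ such inequalities and using monotonicity of the loss gives
$$\mathcal L(\omega_j)\le\mathcal L(\omega)+\frac{\|\omega_{j-l}-\omega\|^2}{2l\gamma}.$$
Fix $T>t_0$. Take $l=\lceil\delta_n/\gamma\rceil$, so that $\delta_n\le l\gamma=o_P(1)$, and take $\omega=\tilde\omega_j$. Uniformly for $t_0\le j\gamma\le T$,
$$\|\omega_{j-l}-\tilde\omega_j\|\le O_P(\delta_n)+2l\gamma\,\Gamma(t_0/2)=O_P(1)\,l\gamma .$$
Therefore, uniformly in this range,
$$\sum_i\ell(\langle w_j,\bar x_i\rangle)\le\sum_i\ell(u_{j,i})+o_P(1).\tag{14}$$

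Fix $a>0$. There are $O_P(1)$ indices with $Y_i>a$. For these, (13) gives $\langle w_j,\bar x_i\rangle=u_{j,i}+o_P(1)$ uniformly. Also $u_{j,i}\ge\psi(t_0/\max_{i'}Y_{i'})$, which is bounded away from zero in probability. So these samples are classified correctly with probability tending to one.

Subtracting their losses from (14) and using (11) leaves
$$\sum_{i:\,Y_i\le a}\ell(\langle w_j,\bar x_i\rangle)\le\frac2{t_0}\sum_{i:\,Y_i\le a}Y_i+o_P(1).$$
By (8), the right side is below $\ell(0)=\log2$ with probability at least $1-Ca^{1-\alpha}/t_0-o(1)$. In that case all remaining margins are positive.

For $j\gamma>T$, monotonicity, (11) and (14) bound the total loss by $2\sum_iY_i/T+o_P(1)$. Since $\sum_iY_i=O_P(1)$, this is below $\log2$ with probability close to one when $T$ is large. Letting $n\to\infty$, and then $a\downarrow0$ and $T\to\infty$, proves (i). ∎

### S3.3. Proof of (ii)

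Let $j=j_n(t)$. The iterate $\omega_j$ lies in the row space of $M$, so $\langle\omega_j,\mu\rangle=\langle K^{-1}M\omega_j,M\mu\rangle$. By (13), $\|K^{-1}M\omega_j-f_j\|=o_P(1)$. Moreover,
$$(M\mu)_i=\|\mu\|^2\sqrt{b_n/d}\,(s_i+\zeta_i)Y_i^{1/2},\qquad\sum_i\zeta_i^2Y_i=\tau^2\sum_iY_i=o_P(1).$$
Hence
$$\langle\omega_j,\mu\rangle=\|\mu\|^2\sqrt{b_n/d}\,\Big\{\sum_is_iY_iu_{j,i}+o_P(1)\Big\}.\tag{15}$$

By (10) and concavity, the ratio $u_{j,i}/\psi(t/Y_i)$ lies in $[1,e^{\kappa_i/2}(1+\gamma/t)]$. With probability tending to one it is at most $2e$ for all $i$, and it tends to one uniformly over $Y_i>a$. Also, $y\psi(t/y)=O(y^{\alpha'})$ at zero for every $\alpha'<1$. So (8) gives
$$\sum_iY_i\,|u_{j,i}-\psi(t/Y_i)|=o_P(1).$$
By (9), the braces in (15) converge in distribution to $V(t)$, jointly for finitely many $t$.

The law of $V(t)$ is infinitely divisible with infinite Lévy measure, so it has no atoms (Sato, 1999, Theorem 27.4). The prefactor in (15) diverges, and $\|\omega_j\|=O_P(1)$. Thus $|\Delta(w_j)|\to\infty$ in probability, and the signs converge jointly to those of $V$. Lemma 3.7 gives (ii). ∎

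### S3.4. Proofs of (iii) and (iv)

By Campbell's formula and scaling,
$$\mathbb EV(t)=(1-2\eta)\int y\psi(t/y)\,\nu(dy)=c_1t^{1-\alpha},$$
$$\operatorname{Var}V(t)=\int y^2\psi(t/y)^2\,\nu(dy)=c_2t^{2-\alpha}.$$
Both constants are positive and finite, since $0<y\psi(1/y)\le y\log(1+1/y)\le1$. Chebyshev's inequality gives $\mathbb P(V(t)<0)\le Ct^\alpha$.

As $t\to\infty$, $\psi(t/y)/\log t\to1$, and for $t\ge e$ this ratio is at most $1+\log(1+1/y)$. Dominated convergence gives $V(t)/\log t\to U$ almost surely. This proves (iii).

For (iv), put $\phi(y)=(y\psi(t_l/y))_{l\le N}$. We claim that these vectors span $\mathbb R^N$. Suppose that $\sum_lc_l\psi(t_lx)=0$ for all $x>0$. The function $\psi$ is real analytic on $\mathbb R$ and is not a polynomial, so infinitely many of its Taylor coefficients at zero are nonzero. Hence $\sum_lc_lt_l^r=0$ for infinitely many integers $r$. Considering the largest $t_l$ with $c_l\neq0$ shows that all $c_l$ vanish, which proves the claim.

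Let $\mathbf V=\sum_i\sigma_i\phi(P_i)$. For an open set $O$, Mecke's formula for Poisson processes gives
$$\mathbb E\sum_i\mathbf 1\{\mathbf V\in O\}=\sum_{\sigma=\pm1}\mathbb P(s=\sigma)\int\mathbb P(\mathbf V+\sigma\phi(y)\in O)\,\nu(dy).$$
If $O$ contains $x\pm\phi(y)$ for some $y>0$ and some $x$ in the support of $\mathbf V$, the right side is positive, and so $\mathbb P(\mathbf V\in O)>0$. The support is thus invariant under adding $\pm\phi(y)$. By the claim, it contains a translate of a full-rank lattice, and therefore meets every open orthant. ∎
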